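\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Violation}{\mathrm{Violation}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dynamic Regret with Stochastic Constraints:\\ Minimax Violation without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

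\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in $\bbR^d$ with adversarial losses and i.i.d.\ constraints, where the comparator is a sequence of decisions that are feasible in expectation and have path length at most $P$. Yu, Lee, and Lee (2026) removed Slater's condition for a fixed comparator and left this dynamic problem open. We attain the optimal dynamic regret $O(\sqrt{PT})$ with no regularity condition, and we show that the least violation compatible with it depends on what the adversary observes. For oblivious losses it is $\tTheta(\sqrt T)$, whatever $P$ and $d$ are. One algorithm achieves this for all $P$ at once and keeps the expected constraint below $\tO(1/\sqrt t)$ in every round $t$. If the losses may depend on the sampled constraints, the least violation is $\tTheta(\sqrt T+\min\{d,P\}\sqrt{T/P})$. If they may depend only on the learner's decisions, we obtain $\tO(\sqrt T+\sqrt{P\min\{d,T\}})$, with a matching lower bound whenever $P\le\max\{d,\sqrt T\}$. For static regret the three models have the same rates up to logarithmic factors. For dynamic regret they are polynomially separated.
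\end{abstract}

\section{Introduction}

In constrained online convex optimization (COCO), a learner chooses $x_t$ from a convex set $\calX\subseteq\bbR^d$ and is then shown a convex loss $f_t$ and a convex constraint $g_t$. We consider \emph{stochastic constraints}: the $g_t$ are i.i.d.\ with an unknown mean $\bar g$, and a decision is feasible if it lies in $\calK=\{x\in\calX:\bar g(x)\le0\}$. The losses are adversarial.

Against a fixed feasible comparator, \citet{yu2017} obtained $O(\sqrt T)$ regret and violation under Slater's condition, and \citet{wei2020} weakened this condition to bounded Lagrange multipliers. \citet{yu2026} removed it altogether, obtaining $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation. A fixed comparator is a weak benchmark when the losses drift, and the first question they leave open is whether one can compete with a moving one. The performance measures are then
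\[
\Regret_P(T)=\sup_{u}\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr),\qquad
\Violation(T)=\sum_{t=1}^Tg_t(x_t),
\]
where the supremum is over all $u_1,\dots,u_T\in\calK$ with path length $\sum_{t<T}\|u_{t+1}-u_t\|\le P$. We take $P\ge1$ throughout. The sequence of round-wise minimizers over $\calK$, which is the benchmark proposed by \citet{yu2026}, is covered once $P$ is at least its path length.

Even without constraints, the best possible regret is of order $\sqrt{PT}$ \citep{zhang2018}. A primal-dual method can be tuned to reach it, at the price of violation $\tO(\sqrt{PT})$, as we show in Section~\ref{sec:informed}. This price is suspicious. The constraint distribution never changes, yet the method pays as though it had to be learned $P$ times. One would like to learn it once and reuse the samples. The obstacle is that empirical averages of convex functions do not converge uniformly in high dimension \citep{feldman2016}. Decisions that depend on the samples can therefore move to regions where those samples are misleading.

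\subsection{Our Contributions}

We determine when the samples can be reused. Table~\ref{tab:rates} lists the resulting rates. None of the upper bounds assumes Slater's condition or a substitute for it.

\begin{itemize}
\item For \emph{oblivious} losses, the model of \citet{yu2026}, a moving comparator costs nothing in violation, up to logarithmic factors. One anytime algorithm has regret $O(\sqrt{PT})$ for all $P$ simultaneously and satisfies $\bar g(x_t)\le\tO(1/\sqrt t)$ in every round, in every dimension (Theorem~\ref{thm:obl}). This answers their question, and the guarantee does not rely on cancellation between rounds.

\item For \emph{informed} losses, which may depend on the sampled constraints as in \citet{yu2017}, this is impossible. The optimal violation is $\tTheta(\sqrt T+\min\{d,P\}\sqrt{T/P})$ (Theorems~\ref{thm:inf} and~\ref{thm:lower}).

\item For \emph{reactive} losses, which respond to the learner's decisions but never see its constraints, a third rate appears (Theorems~\ref{thm:rea} and~\ref{thm:lower}). Accurate decisions reveal which constraints were sampled, and the adversary can exploit this. Our algorithm limits what is revealed and corrects the bias that remains.
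\end{itemize}

For example, when $P=T^{1/2}$ and $d=T^{3/4}$, the optimal violations against oblivious, reactive and informed adversaries are $T^{1/2}$, $T^{5/8}$ and $T^{3/4}$, up to logarithmic factors. One case is not settled: for reactive losses with $P>\max\{d,\sqrt T\}$, our upper and lower bounds do not always match.

Sections~\ref{sec:prelim}--\ref{sec:role} give the model, the main algorithm and the ideas behind it. Section~\ref{sec:results} states the results, which are proved in Sections~\ref{sec:reactive}--\ref{sec:lower}. Three auxiliary lemmas are proved in the appendix.

\begin{table}[t]
\caption{Guarantees for stochastic constraints. In the last three rows the violation is optimal, up to logarithmic factors, among algorithms with the stated regret (Corollary~\ref{cor:minimax}). $^\dagger$Optimal when $P\le\max\{d,\sqrt T\}$.}
\label{tab:rates}
\begin{center}\small
\begin{tabular}{llcll}
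\toprule
Result & Losses & w/o Slater & Regret & Violation\\
\midrule
\citet{yu2017} & informed & no & static, $O(\sqrt T)$ & $O(\sqrt T)$\\
\citet{yu2026} & oblivious & yes & static, $O(\sqrt T)$ & $\tO(\sqrt T)$\\
\midrule
Theorem~\ref{thm:obl} & oblivious & yes & dynamic, $O(\sqrt{PT})$ & $\tO(\sqrt T)$\\
Theorem~\ref{thm:rea} & reactive & yes & dynamic, $O(\sqrt{PT})$ & $\tO(\sqrt T+\sqrt{P\min\{d,T\}})^\dagger$\\
Theorem~\ref{thm:inf} & informed & yes & dynamic, $O(\sqrt{PT})$ & $\tO(\sqrt T+\min\{d,P\}\sqrt{T/P})$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Related Work}

Path-length bounds on regret go back to \citet{zinkevich2003}, and long-term constraints to \citet{mahdavi2012}. For adversarial constraints, static guarantees without Slater's condition are given by \citet{sinha2024} and \citet{sarkar2026}, and dynamic ones by \citet{supantha2026}. Their comparators must satisfy the realized constraints, so these results do not cover feasibility in expectation.

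Our outer loop is a switching subgradient method \citep{polyak1967,lan2020}. Its step-halving rule is a discrete form of an idea of \citet{sinha2024} and \citet{yu2026}: the weight on the constraint may grow exponentially, because regret is never below $-T$. Running one learner per dyadic interval is standard \citep{daniely2015}. Splitting a random convex function into an affine part and a nonnegative part is an idea of \citet{carmon2023}.

Sample reuse is the subject of adaptive data analysis \citep{dwork2015}. Differential privacy answers $k$ adaptive queries to accuracy $\alpha$ with $\tO(\sqrt k/\alpha^2)$ samples \citep{bassily2016}. With one query and one sample per round, this would give violation $T^{3/4}$. Whether $\tO(\sqrt k/\alpha+1/\alpha^2)$ samples suffice is a question taken up by \citet{gribelyuk2026}; see also \citet{lyu2024}. We need a guarantee of this strength for vector-valued estimates that stay hidden from the adversary. We prove it from scratch and claim no priority for the scalar rate. The construction draws on private multiplicative weights \citep{hardt2010}, the dense model theorem \citep{reingold2008}, and the practice of charging privacy only to tests that fire \citep{cohen2023}.

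Our lower bounds use the disjoint spherical caps of \citet{feldman2016}. The reactive one embeds an interactive fingerprinting attack \citep{hardt2014,steinke2015}, with the Beta prior of \citet{steinke2017}, in a fixed constraint distribution. \citet{attias2024} use related attacks on a single stochastic convex program.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $[z]_+=\max\{z,0\}$, and $[k]=\{1,\dots,k\}$. The symbol $\nabla$ denotes a fixed measurable choice of subgradient. The notation $\tO$ hides powers of $\log(2T/\delta)$, or of $\log(2t/\delta)$ in a bound for round $t$, where $\delta$ is the confidence parameter. It hides no dependence on $d$. Our assumptions are those of \citet{yu2026}, with the constants scaled to one.

\begin{assumption}
The set $\calX\subseteq\bbR^d$ is compact and convex, with diameter at most $1$.
\end{assumption}
\begin{assumption}
The functions $f_t,g_t$ are convex, and $\|\nabla f_t\|,\|\nabla g_t\|,|g_t|\le1$ on $\calX$. The $g_t$ are drawn i.i.d.\ from an unknown distribution $\calD$, and $\calK\neq\emptyset$.
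\end{assumption}

Both functions are revealed in full after $x_t$ is played. The adversary knows $\calD$ and the algorithm, and may use randomness of its own. We distinguish three nested types.
\begin{itemize}
\item \textbf{Oblivious:} the losses are independent of the constraints and of the learner's randomness.
\item \textbf{Reactive:} $f_t$ may depend on $x_1,\dots,x_t$.
\item \textbf{Informed:} $f_t$ may depend on $x_1,\dots,x_t$ and $g_1,\dots,g_t$.
\end{itemize}
In all cases $x_t$ is independent of $g_t$, so $\bbE[\Violation(T)]=\bbE\sum_t\bar g(x_t)$.

If $q$ is a function of a constraint $g$, then $\calD q$ denotes its mean and $Sq$ its average over a sample $S$. The vector $\nabla\bar g(x):=\bbE\nabla g(x)$ is a subgradient of $\bar g$. A randomized map $\mathcal A$ is \emph{$(a,b)$-private} if $\bbP(\mathcal A(S)\in E)\le e^a\bbP(\mathcal A(S')\in E)+b$ for all events $E$ and all samples $S,S'$ that differ in one element.

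We often use the following form of the gradient descent inequality. If $y_{i+1}=\proj(y_i-v_i)$ on a closed convex set of diameter at most $1$, and $(u_i)$ is a sequence in that set with path length at most $P$, then
\begin{equation}\label{eq:ogd}
2\sum_i\ip{v_i}{y_i-u_i}\le 3P+\sum_i\|v_i\|^2 .
\end{equation}
To see this, sum $\|y_{i+1}-u_i\|^2\le\|y_i-u_i\|^2-2\ip{v_i}{y_i-u_i}+\|v_i\|^2$. Replacing $u_i$ by $u_{i+1}$ changes a squared distance by at most $2\|u_{i+1}-u_i\|$, and the initial squared distance is at most $1\le P$.

\section{An Algorithm that Reuses Past Constraints}\label{sec:alg}

All our algorithms play an arbitrary point in round $1$ and then work in epochs. For $n=1,2,4,\dots$, epoch $n$ consists of rounds $2n,\dots,4n-1$, and its \emph{sample} is $g_n,\dots,g_{2n-1}$. Put
\[
\Lambda=\lceil C_0\log(2n/\delta)\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. In particular, $\Lambda$ exceeds any absolute constant that we need.

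Algorithm~\ref{alg:main} describes one \emph{run}, which serves $H\le2n$ rounds of the epoch with a path budget $P\in[1,H]$. Before playing a point, it submits the point to an oracle. The oracle either accepts the point or rejects it and returns a direction in which to move. The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
m=\Bigl\lfloor\frac n\Lambda\Bigr\rfloor,\qquad
\tau=\frac{\Lambda^3}{\sqrt m},\qquad
N=\max\Bigl\{m,\Bigl\lfloor\frac{m^2}{9\Lambda^2d}\Bigr\rfloor\Bigr\},\\
\eps=\max\Bigl\{16\Lambda^2\tau,\sqrt{\frac{\Lambda^5P}{N}}\Bigr\},\qquad
\beta=\frac{\eps}{144\Lambda^3},\qquad
M=\Bigl\lceil\frac{15P}{\beta\eps}\Bigr\rceil .
\end{gathered}
\end{equation}
If $m=0$ or $\eps>1$, we call the run \emph{trivial}, reset $\eps=1$, and let the oracle accept every point. In all cases,
\begin{equation}\label{eq:eps}
\eps=\tO\Bigl(\frac1{\sqrt n}+\frac{\sqrt{P\min\{d,n\}}}{n}\Bigr).
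\end{equation}

\begin{algorithm}[t]
\caption{One run of $H$ rounds with path budget $P$}\label{alg:main}
\textbf{Initialize:} any $x\in\calX$, and $\eta=\sqrt{P/H}$.
\begin{algorithmic}
\For{each round $t$ of the run}
\While{\textsc{Oracle}$(x)$ rejects and returns a vector $G$}
\State $x\gets\proj_\calX(x-\beta G)$
\State If the number of rejections so far is a multiple of $M$, set $\eta\gets\eta/2$
\EndWhile
\State Play $x_t=x$, observe $f_t$, and set $x\gets\proj_\calX(x_t-\eta\nabla f_t(x_t))$
\EndFor
\end{algorithmic}
\end{algorithm}

In a nontrivial run, let $L=\lceil\log_2(1/\tau)\rceil\le\Lambda-1$, and take disjoint parts $S_0,\dots,S_L$ of the sample, each of size $m$. For $\ell\in[L]$, let $a_\ell=2^{-\ell}$, so that $\tau/2<a_L\le\tau$. The oracle keeps a weight function $w_\ell$ that maps each constraint $g$ to $W_\ell=[1-a_\ell,1+a_\ell]$. Level $\ell$ estimates $\calD q$ by
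\[
\mu_\ell(q)=S_\ell(w_\ell\,q).
\]
Initially $w_\ell\equiv1$, and a counter $U$ is $0$. The weights and the counter persist from one call to the next. Comparisons are made by a random test: $\textsc{Test}(v)$ \emph{fires} with probability $1/(1+e^{-\Lambda v/\tau})$. The oracle is given in Algorithm~\ref{alg:oracle}, where one iteration of the repeat loop is called a \emph{pass}.

\begin{algorithm}[t]
\caption{\textsc{Oracle}$(x)$}\label{alg:oracle}
\begin{algorithmic}
\State Let $q(g)=(g(x),\nabla g(x))\in\bbR^{d+1}$
\Repeat
\State Draw $\zeta\sim\mathcal N(0,I_{d+1})$ and let $h(g)=\proj_{[-1,1]}(\ip{\zeta}{q(g)}/\Lambda)$
\For{$(\ell,s)\in[L-1]\times\{-1,1\}$}
\If{$\textsc{Test}\bigl(s(\mu_\ell(h)-\mu_{\ell+1}(h))-2\tau\bigr)$ fires}
\State $w_\ell\gets\proj_{W_\ell}(w_\ell-\tau sh/2)$ and $w_{\ell+1}\gets\proj_{W_{\ell+1}}(w_{\ell+1}+\tau sh/8)$, pointwise
\State $U\gets U+4^\ell$, and end this pass
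\EndIf
\EndFor
\Until{$\Lambda$ consecutive passes of this call have had no firing}
\State Let $(\hat v,\hat G)=\mu_1(q)$
\State If $\textsc{Test}(4\eps-\hat v)$ fires, \textbf{accept}
\State Otherwise, if $N=m$, \textbf{reject} and return $\nabla g(x)$ for the next unused $g\in S_0$
\State Otherwise, draw $Y\sim\mathcal N(\hat G,I_d/d)$, \textbf{reject}, and return the projection of $Y$ onto $\{\|\cdot\|\le\Lambda\}$
\end{algorithmic}
\end{algorithm}

A run \emph{aborts} as soon as $U>4\Lambda/\tau^2$ or the $N$th rejection has been processed. It then plays a fixed point in its remaining rounds. The weights need only be stored on the sample, so a run takes time polynomial in $n$ and $d$, given values, subgradients and projections onto $\calX$.

\section{The Role of Reweighting}\label{sec:role}

This section is informal and ignores logarithmic factors. The proofs do not depend on it.

\subsection{Key Mechanism}

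A step taken after a rejection reduces the squared distance to every feasible point by about $\eps^2$. Only loss steps on which the learner beats the comparator, or movement of the comparator, can undo much of this progress. So $P/\eps^2$ rejections certify a substantial negative regret, enough to pay for halving $\eta$. This can happen only $O(\log n)$ times, and hence there are about $P/\eps^2$ rejections in total.

If each rejection spends a new constraint, we need $\eps\ge\sqrt{P/n}$. If each releases a noisy average of subgradients, the run is private with a constant parameter once $\eps\ge\sqrt{Pd}/n$. Constant privacy does not make empirical averages accurate to within $\eps$. It does imply that \emph{some} bounded reweighting of $S_1$ is accurate.

The oracle finds such a reweighting by comparing $S_1$ with $S_2$. A comparison costs privacy only when it triggers an update, and updates are rare. Thus $S_2$ is better protected than $S_1$ and needs weights closer to one. The same holds at every level, and the last level is accurate without correction. Random projections reduce vector comparisons to scalar ones, so the correction has no cost in $d$.

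\subsection{Comparison with Primal-Dual Methods}

The methods of \citet{yu2017} and \citet{yu2026} use each $g_t$ once, at a point chosen before $g_t$ was drawn. Our dynamic method of this kind (Theorem~\ref{thm:inf}(a)) is consequently valid against informed adversaries. By Theorem~\ref{thm:lower}, any method that is so robust and has optimal regret must incur violation of order $\sqrt{PT}$ when $d\ge P$. A better rate has to use the fact that the adversary cannot see the samples.

\section{Main Results}\label{sec:results}

Fix $\delta\in(0,1/2)$. Each upper bound below holds with probability at least $1-\delta$, simultaneously for all $t$ and $T$. None of the algorithms needs the horizon.

\subsection{Oblivious and Reactive Adversaries}

\begin{theorem}\label{thm:obl}
There is an algorithm, which does not take $P$ as input, such that against every oblivious adversary
\[
\Regret_P(T)\le O(\sqrt{PT})\quad\text{for all }P\ge1,\qquad \bar g(x_t)\le\tO(1/\sqrt t).
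\]
\end{theorem}

\begin{theorem}\label{thm:rea}
Fix $P\ge1$. In epoch $n$, use Algorithm~\ref{alg:main} with $H=2n$ and budget $\min\{P,H\}$. Then against every reactive adversary
\[
\Regret_P(T)\le O(\sqrt{PT}),\qquad
\bar g(x_t)\le\tO\Bigl(\frac1{\sqrt t}+\frac{\sqrt{P\min\{d,t\}}}{t}\Bigr).
\]
\end{theorem}

\subsection{Informed Adversaries}

\begin{theorem}\label{thm:inf}
Fix $P\ge1$. There are two algorithms, each with $\Regret_P(T)\le O(\sqrt{PT})$ against every informed adversary, that respectively satisfy
\[
\text{(a)}\ \ \Violation(T)\le\tO(\sqrt{PT}),\qquad
\text{(b)}\ \ \bar g(x_t)\le\tO\Bigl(\frac1{\sqrt t}+\frac{d}{\sqrt{t\min\{P,t\}}}\Bigr).
\]
\end{theorem}

Part (a) is the only one of our upper bounds that allows violations to cancel between rounds.

\subsection{Lower Bounds}

An \emph{instance} consists of $\calX\subseteq\bbR^d$, a distribution $\calD$ and an adversary. The lower bounds apply to all randomized algorithms, which may know $\calX$, $T$ and $P$. They hold even though cancellation is allowed.

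\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d,P\ge1$ and $\sqrt{PT}\le R\le cT$. Suppose that an algorithm has $\bbE[\Regret_P(T)]\le R$ on every instance in $\bbR^d$ with a given type of adversary. Then on some such instance, $\bbE[\Violation(T)]$ is at least
\begin{enumerate}
\item[(a)] $c\sqrt T$, for each of the three types;
\item[(b)] $c\min\{d,P\}\,T/R$, for informed adversaries, provided that $d\ge C\log T$;
\item[(c)] $c\min\{d,\sqrt{dP},PT/R\}$, for reactive adversaries.
\end{enumerate}
\end{theorem}

Fix a sufficiently large absolute constant $C_1$. For each type of adversary, let $V$ be the least worst-case expected violation among algorithms whose expected regret is at most $C_1\sqrt{PT}$ on all instances in $\bbR^d$.

\begin{corollary}\label{cor:minimax}
For all $d\ge1$ and $1\le P\le(c/C_1)^2T$, up to powers of $\log T$,
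\begin{align*}
V_{\mathrm{oblivious}}&=\tTheta(\sqrt T),\\
V_{\mathrm{informed}}&=\tTheta\bigl(\sqrt T+\min\{d,P\}\sqrt{T/P}\bigr),\\
V_{\mathrm{reactive}}&=\tTheta\bigl(\sqrt T+\sqrt{P\min\{d,T\}}\bigr)\quad\text{if }P\le\max\{d,\sqrt T\}.
\end{align*}
\end{corollary}
\begin{proof}
For the upper bounds, take $\delta=1/(4T)$ in Theorems~\ref{thm:obl}--\ref{thm:inf} and sum over $t$. For the lower bounds, take $R=C_1\sqrt{PT}$ in Theorem~\ref{thm:lower}. If $d<C\log T$, the informed rate is $\tO(\sqrt T)$ and part (a) suffices. The reactive bound follows from (c) if $P\le d$, and from (a) if $d<P\le\sqrt T$.
\end{proof}

\subsection{Overview of Proofs}

Section~\ref{sec:reactive} shows that a run is private, deduces that the oracle is accurate, and then bounds the regret and the number of rejections. Section~\ref{sec:oblivious} combines many runs with budget $1$ on a common sample. Section~\ref{sec:informed} gives a primal-dual method, and a confidence-set method whose error is offset by the unknown Slater margin. Section~\ref{sec:lower} forces the learner to solve a sequence of estimation problems on which its past samples are of little use.

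\section{Analysis under Reactive Adversaries}\label{sec:reactive}

Fix an epoch. Its sample has not influenced any earlier decision, so it is independent of the state of a reactive adversary at the start of the epoch. We condition on that state and on the adversary's randomness. An event is called \emph{negligible} if its probability is at most $(2n)^{O(1)}e^{-\Lambda/4}$, with an exponent that does not depend on $C_0$. For large $C_0$, such an event has probability at most $\delta/(8n^2)$.

The first three lemmas concern nontrivial runs. By the abort rule, such a run makes $n^{O(1)}$ passes and tests on every input. So, outside a negligible event,
\begin{equation}\label{eq:tests}
v>-\tau\text{ whenever }\textsc{Test}(v)\text{ fires, and }v<\tau\text{ whenever it does not.}
\end{equation}
The \emph{transcript} consists of the test outcomes, the vectors $\zeta$ and $Y$, and the elements of $S_0$ used. It determines the iterates, the losses, and the functions $h$ and $w_\ell$.

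\begin{lemma}\label{lem:private}
For each $\ell\in[L]$, with the other parts of the sample fixed, the transcript is $(a_\ell/4,e^{-\Lambda})$-private as a function of $S_\ell$.
\end{lemma}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem:charge}. Given the transcript so far, replacing one element of $S_\ell$ changes $\mu_\ell(h)$ by at most $3/m$. For $\ell=1$, the same holds for $\hat v$ and $\hat G$. So every test that involves $S_\ell$ has sensitivity $\kappa=3\Lambda/(\tau m)$. Since $m\tau^2=\Lambda^6$, we have $\kappa=3\tau/\Lambda^5\le a_\ell/(40\Lambda)$.

On every transcript, $U\le4\Lambda/\tau^2+4^{L-1}\le5\Lambda/\tau^2$. An update that involves $S_\ell$ adds at least $4^{\ell-1}$ to $U$. There are therefore at most $20\Lambda a_\ell^2/\tau^2$ such updates, and their total charge is at most $180a_\ell^2/\Lambda^9$.

For $\ell=1$ there are two more charges. At most $2n\le4\Lambda m$ acceptance tests fire, with total charge at most $36/\Lambda^3$. If $N>m$, there are also at most $N$ Gaussian releases of sensitivity $3\sqrt d/m$, with total charge at most $9Nd/m^2\le1/\Lambda^2$. In every case the total is at most $a_\ell^2/(320\Lambda)$.
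\end{proof}

Note that $10\Lambda/(a_\ell m)\le20\tau/\Lambda^5\le\tau/8$. Hence, by Lemma~\ref{lem:gen}, any given $[-1,1]$-valued function $h$ computed from the transcript satisfies, outside a negligible event,
\begin{equation}\label{eq:gen}
S_\ell(h-a_\ell|h|)\le\calD h+\tau/8 .
\end{equation}
The next lemma uses one potential for all levels. It does not assume that any level is accurate.

\begin{lemma}\label{lem:updates}
Outside a negligible event, $U\le4\Lambda/\tau^2$ throughout the run.
\end{lemma}
\begin{proof}
We consider the moment at which the run ends or aborts. If update $j$ has parameters $(\ell,s,h)$, define
\[
\phi_{j,\ell}=4^\ell sh,\qquad\phi_{j,\ell+1}=-4^\ell sh,\qquad\phi_{j,i}=0\ \text{ for all other }i.
\]
Let $F_i=\sum_j\phi_{j,i}$, and let $U_i$ be the sum of the factors $4^\ell$ over the updates that involve level $i$. Then $|F_i|\le U_i$, $\sum_iU_i=2U$ and $\sum_iF_i=0$. Write $w_{j,i}$ for the weights just before update $j$. By \eqref{eq:tests}, every update has $s(\mu_\ell(h)-\mu_{\ell+1}(h))\ge\tau$, so
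\begin{equation}\label{eq:progress}
\tau U\le\sum_iS_i\Bigl(\sum_jw_{j,i}\,\phi_{j,i}\Bigr).
\end{equation}

For each fixed $g$, the numbers $w_{j,i}(g)$ follow projected gradient descent on $W_i$. The starting point is $1$, the gradients are $\phi_{j,i}(g)$, and the step size is $\lambda_i=\tau4^{-i}/2$. Comparing with the better endpoint of $W_i$ gives, pointwise,
\[
\sum_jw_{j,i}\phi_{j,i}\le F_i-a_i|F_i|+\frac{a_i^2}{2\lambda_i}+\frac{\lambda_i}2\sum_j\phi_{j,i}^2
\le F_i-a_i|F_i|+\frac1\tau+\frac{\tau U_i}4,
\]
where we used $\sum_j\phi_{j,i}^2\le4^iU_i$. Applying \eqref{eq:gen} to $F_i/U_i$, with $0/0=0$, gives $S_i(F_i-a_i|F_i|)\le\calD F_i+\tau U_i/8$. The terms $\calD F_i$ sum to zero. Thus \eqref{eq:progress} yields $\tau U\le L/\tau+3\tau U/4$, that is, $U\le4L/\tau^2$.
\end{proof}

For a rejection, let $\bar G$ be the conditional mean of the returned vector $G$, given $S_1,\dots,S_L$ and everything that happened up to the decision to reject. The conditioning excludes the unused elements of $S_0$.

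\begin{lemma}\label{lem:oracle}
Outside a negligible event, every accepted point has $\bar g(x)\le6\eps$, and every rejection at a point $x$ has $\ip{\bar G}{x-u}\ge\eps$ for all $u\in\calK$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:gen} at level $L$ to $h$ and $-h$ in every pass, and take a union bound. Since $a_L\le\tau$ and $|w_L-1|\le\tau$, we get $|\mu_L(h)-\calD h|\le3\tau$. In a pass with no firing, \eqref{eq:tests} gives $|\mu_\ell(h)-\mu_{\ell+1}(h)|\le3\tau$ for all $\ell$, and therefore
\begin{equation}\label{eq:scalar}
|\mu_1(h)-\calD h|\le3\Lambda\tau .
\end{equation}

Next we turn to vectors. Let $\Delta=\mu_1(q)-\calD q$ at the start of a pass. Call the pass \emph{unlucky} if $\|\Delta\|>16\Lambda^2\tau$ and yet \eqref{eq:scalar} holds. We condition on the sample and the past, and suppose that $\|\Delta\|>16\Lambda^2\tau$. With probability at least $0.8$,
\[
|\ip\zeta\Delta|/\Lambda\ge\|\Delta\|/(4\Lambda)>4\Lambda\tau .
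\]
For each $g$, the variable $\ip\zeta{q(g)}/\Lambda$ is a centered Gaussian of variance at most $2/\Lambda^2$, so its expected distance from $h(g)$ is at most $e^{-\Lambda}$. By Markov's inequality, $\mu_1(h)-\calD h$ is within $\tau$ of $\ip\zeta\Delta/\Lambda$ with probability at least $0.9$. A pass is thus unlucky with conditional probability at most $0.3<1/e$, and the occurrence of $\Lambda$ consecutive unlucky passes is negligible.

The last $\Lambda$ passes of a call have the same $\Delta$, and all satisfy \eqref{eq:scalar}. So $\|\Delta\|\le16\Lambda^2\tau\le\eps$, which means that
\[
|\hat v-\bar g(x)|\le\eps,\qquad\|\hat G-\nabla\bar g(x)\|\le\eps .
\]
By \eqref{eq:tests}, acceptance implies $\bar g(x)\le5\eps+\tau\le6\eps$, and rejection implies $\bar g(x)\ge3\eps-\tau$. If $N=m$, then $\bar G=\nabla\bar g(x)$. Otherwise $\|\hat G\|\le3/2$, and Gaussian concentration gives $\|\bar G-\hat G\|\le\bbE[\|Y\|-\Lambda]_+\le e^{-\Lambda}\le\tau$. In both cases, for $u\in\calK$,
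\[
\ip{\bar G}{x-u}\ge\bar g(x)-\bar g(u)-\eps-\tau\ge2\eps-2\tau\ge\eps.\qedhere
\]
\end{proof}

The following lemma accounts for the halving of $\eta$. It is used again in Section~\ref{sec:informed}.

\begin{lemma}\label{lem:halving}
Let $A\ge2$, $H\le2n$ and $1\le P\le H$. Suppose that at most $H$ rounds are divided into consecutive stages, where stage $s$ has $H_s\ge0$ rounds and step size $\eta_s=2^{1-s}\sqrt{P/H}$. Suppose that, for every comparator in $\calK$ with path length at most $P$, the regret $R_s$ in stage $s$ satisfies
\[
2\eta_sR_s\le2\eta_s^2H_s+\begin{cases}AP&\text{in the last stage,}\\-2AP&\text{in every other stage.}\end{cases}
\]
Then the total regret is at most $(1+A/2)\sqrt{PH}$, and there are at most $\Lambda$ stages.
\end{lemma}
\begin{proof}
The terms $\eta_sH_s$ sum to at most $\sqrt{PH}$. The last stage $s$ adds $AP/(2\eta_s)$. If $s=1$, this equals $A\sqrt{PH}/2$. Otherwise it is cancelled by the term $-AP/\eta_{s-1}$ of the preceding stage, and the earlier stages add negative terms.

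For a stage that is not the last, use a constant comparator in $\calK$ and the bound $R_s\ge-H$. This gives $2\eta_sH\ge2AP-2P\ge2P$, so $2^{s-1}\le\sqrt H$. Hence there are at most $2+\log_2H\le\Lambda$ stages.
\end{proof}

\begin{lemma}\label{lem:run}
Against a reactive adversary, with probability at least $1-\delta/(8n^2)$, every point played in a run has $\bar g(x_t)\le6\eps$, and the regret on every prefix of the run is at most $4\sqrt{PH}$ against all comparators in $\calK$ with path length at most $P$.
\end{lemma}
\begin{proof}
For a trivial run, the claim follows from \eqref{eq:ogd} and $\bar g\le1$. Otherwise, let $y_i$ and $G_i$ be the point and the vector of the $i$th rejection. The affine functions $\xi_i(u)=\ip{\bar G_i-G_i}{y_i-u}$, set to zero after the last rejection, satisfy the hypotheses of Lemma~\ref{lem:noise} with $B=2\Lambda$. We work on the events of that lemma and of Lemmas~\ref{lem:updates} and~\ref{lem:oracle}.

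Consider any initial segment of the run, up to a possible abort, and start a new stage at each halving of $\eta$. Fix a comparator, and let $u_i$ be its value in the round of rejection $i$. In a stage with $J$ rejections,
\[
\sum_i\ip{G_i}{y_i-u_i}\ge\eps J-12\sqrt{PJ\Lambda^3}\ge\frac34\eps J-\frac{144P\Lambda^3}\eps=\frac34\eps J-\frac P\beta .
\]
Now apply \eqref{eq:ogd} to all steps of the stage. Since $\beta^2\|G_i\|^2\le\beta^2\Lambda^2\le\beta\eps/2$, we obtain
\[
2\eta_sR_s\le5P+\eta_s^2H_s-\beta\eps J .
\]
Every stage but the last has $J=M$, and $\beta\eps M\ge15P$. So Lemma~\ref{lem:halving} applies with $A=5$. It gives the regret bound, and shows that the number of rejections is less than $\Lambda M\le\Lambda^5P/\eps^2\le N$. Together with Lemma~\ref{lem:updates}, this shows that the run does not abort. Every played point was therefore accepted.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rea}}
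\begin{proof}
Apply Lemma~\ref{lem:run} to every epoch. The failure probabilities sum to less than $\delta$. Within an epoch, every comparator has path length at most $H$, so capping the budget at $H$ loses nothing. The regret bounds $4\sqrt{2nP}$ form a geometric series with sum $O(\sqrt{PT})$. The bound on $\bar g(x_t)$ follows from \eqref{eq:eps} and $2n\le t<4n$.
\end{proof}

\section{Analysis under Oblivious Adversaries}\label{sec:oblivious}

An oblivious adversary cannot carry information from one run to another. Many runs can therefore share one sample.

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Consider the binary tree of dyadic subintervals of epoch $n$. On each interval $I$, simulate a separate run of Algorithm~\ref{alg:main} with $H=|I|$ and budget $1$. The runs use the same sample, but each has its own weights and randomness, and evaluates $\nabla f_t$ at its own points $x_t^I$.

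Conditionally on the losses, each run faces a fixed loss sequence. There are fewer than $4n$ runs, so Lemma~\ref{lem:run} holds for all of them with probability at least $1-\delta/(2n)$. For budget $1$, \eqref{eq:eps} gives $\eps=\tO(1/\sqrt n)$.

We combine the runs from the leaves upward. For a leaf, put $z_t^I=x_t^I$. Otherwise, let $I'$ be the child of $I$ that contains $t$, and put
\[
z_t^I=\theta_t^Ix_t^I+(1-\theta_t^I)z_t^{I'} .
\]
Here $\theta_t^I\in[0,1]$ follows projected subgradient descent, with step size $|I|^{-1/2}$, on the convex $1$-Lipschitz functions $\theta\mapsto f_t(\theta x_t^I+(1-\theta)z_t^{I'})$. By \eqref{eq:ogd}, its regret against $\theta=0$ and $\theta=1$ is at most $2\sqrt{|I|}$. The learner plays the point of the root. This is a convex combination of the $x_t^I$, so $\bar g(x_t)\le6\eps$.

Fix $P\ge1$ and a comparator with path length at most $P$, extended by a constant after round $T$. Call $I$ \emph{heavy} if the path length inside $I$ exceeds $1$. Leaves are not heavy. Let $R(I)$ be the regret of $z^I$ on $I\cap[T]$. If $I$ is not heavy, then $R(I)\le6\sqrt{|I|}$. If it is heavy, then $R(I)$ is at most $2\sqrt{|I|}$ plus the regrets of its two children.

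There are at most $P$ heavy intervals at each depth. So unfolding the recursion visits at most $\min\{2^j,2P\}$ intervals at depth $j$, and the regret in the epoch is at most
\[
6\sum_{j\ge0}\min\{2^j,2P\}\sqrt{2n/2^j}=O(\sqrt{Pn}).
\]
Summing over the epochs completes the proof.
\end{proof}

\section{Analysis under Informed Adversaries}\label{sec:informed}

We describe one epoch, with $H=2n$ and with $P$ replaced by $\min\{P,H\}$. The bounds and the failure probabilities are summed over epochs as before.

\subsection{Proof of Theorem~\ref{thm:inf}(a)}
\begin{proof}
Let $\beta=\sqrt{P/(H\Lambda)}$. Start from any point, with $\lambda=0$ and $\eta=\sqrt{P/H}$, and update
\[
x_{t+1}=\proj_\calX\bigl(x_t-\eta\nabla f_t(x_t)-\beta\lambda_t\nabla g_t(x_t)\bigr),\qquad
\lambda_{t+1}=\proj_{[0,1]}\bigl(\lambda_t+g_t(x_t)/\sqrt H\bigr).
\]
Let $V_s$ be the sum of $g_t(x_t)$ over stage $s$. After a round in which $V_s$ reaches $90P/\beta$, halve $\eta$ and start a new stage.

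Let $\ell_t(u)=g_t(x_t)+\ip{\nabla g_t(x_t)}{u-x_t}$. Since $x_t$ and $\lambda_t$ are chosen before $g_t$ is drawn, the conditional mean $\bar\ell_t$ of $\ell_t$ satisfies $\bar\ell_t\le\bar g$. Apply Lemma~\ref{lem:noise} to $\lambda_t(\ell_t-\bar\ell_t)$ with $B=4$. Outside a negligible event, every stage and every admissible comparator satisfy $\sum_t\lambda_t\ell_t(u_t)\le24\sqrt{PH\Lambda}=24P/\beta$. Applying \eqref{eq:ogd} to the primal steps and to the dual steps of the stage gives
\begin{align*}
2\eta_sR_s+2\beta\sum_t\lambda_t\bigl(g_t(x_t)-\ell_t(u_t)\bigr)&\le3P+2\eta_s^2H_s+2\beta^2H,\\
\sum_t\lambda_tg_t(x_t)&\ge[V_s]_+-2\sqrt H .
\end{align*}
Both $\beta^2H$ and $\beta\sqrt H$ are at most $P$, so
\[
2\eta_sR_s\le60P+2\eta_s^2H_s-2\beta[V_s]_+ .
\]
Lemma~\ref{lem:halving} with $A=60$ gives regret $O(\sqrt{PH})$ and at most $\Lambda$ stages. The violation on every prefix of the epoch is then at most $\Lambda(90P/\beta+1)=\tO(\sqrt{PH})$.
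\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}(b)}

Let $\gamma=-\min_\calX\bar g\ge0$ be the Slater margin, which is unknown and may be zero. Let $\hat g$ be the average of the $n$ constraints in the sample.

\begin{lemma}\label{lem:uniform}
Fix $\rho\in(0,1]$. Outside a negligible event, for all $x\in\calX$,
\[
|\hat g(x)-\bar g(x)|\le\rho\,(\bar g(x)+\gamma)+\omega,\qquad
\omega:=C_2\Bigl(\sqrt{\frac\Lambda n}+\frac{d\Lambda}{\rho n}\Bigr),
\]
where $C_2$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_n$ be the deterministic iterates of projected subgradient descent on $\bar g$ with step size $1/\sqrt n$. For a constraint $g$, define
\[
a_g(x)=\frac1n\sum_{j=1}^n\bigl(g(y_j)+\ip{\nabla g(y_j)}{x-y_j}\bigr),\qquad b_g=g-a_g .
\]
Then $a_g$ is affine, and $b_g$ is $2$-Lipschitz with values in $[0,2]$. By \eqref{eq:ogd}, $\bbE a_g(x)\ge-\gamma-2/\sqrt n$. Hence $\bbE b_g(x)\le\bar g(x)+\gamma+2/\sqrt n$.

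By Lemma~\ref{lem:noise} with constant sequences, the sample average of $a_g$ is uniformly within $O(\sqrt{\Lambda/n})$ of its mean. The variance of $b_g(x)$ is at most $2\bbE b_g(x)$. So, by Bernstein's inequality, its sample average is within $\rho\,\bbE b_g(x)+O(d\Lambda/(\rho n))$ of its mean, except with probability $2e^{-2d\Lambda}$. Take a union bound over a $(1/n)$-net of $\calX$ of size at most $(3n)^d$, and extend to $\calX$ by the Lipschitz property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}(b)]
Let $\rho=\frac14\sqrt{P/H}$, let $\hat x$ minimize $\hat g$ over $\calX$, and put $\hat\gamma=-\hat g(\hat x)$. Run projected subgradient descent on the losses, with step size $\sqrt{P/H}$, over the set
\[
\hat\calK=\{y\in\calX:\hat g(y)\le\rho\hat\gamma+2\omega\}.
\]
If $y_t$ is its iterate, play $x_t=(1-4\rho)y_t+4\rho\hat x$. If $\hat\calK$ is empty, play arbitrarily.

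On the event of Lemma~\ref{lem:uniform}, we have $|\hat\gamma-\gamma|\le\omega$. Each $u\in\calK$ has $\hat g(u)\le\rho\gamma+\omega$, so $\calK\subseteq\hat\calK$. By \eqref{eq:ogd}, the regret is at most $2\sqrt{PH}+4\rho H=3\sqrt{PH}$.

The lemma also gives $(1-\rho)(\bar g+\gamma)\le\hat g+\gamma+\omega$ on $\calX$. It follows that
\[
\bar g(y_t)\le4\rho\gamma+8\omega,\qquad\bar g(\hat x)\le-\gamma+8\omega .
\]
By convexity, $\bar g(x_t)\le8\omega=\tO(1/\sqrt n+d/\sqrt{nP})$.
\end{proof}

\section{Analysis of the Lower Bounds}\label{sec:lower}

In each case we draw the instance at random and bound the average violation. Expectations include this random choice.

We use one fact twice. Let $\theta$ be a uniform sign, and let $A$ be the sum of conditionally independent signs with mean $\theta\alpha$, where $\alpha\le1/2$. By Bayes' rule,
\begin{equation}\label{eq:posterior}
\bigl|\bbE[\theta\mid\text{the signs}]\bigr|=|\tanh(A\operatorname{artanh}\alpha)|\le2\alpha|A| .
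\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\calX=[-\frac12,\frac12]$, viewed as a segment in $\bbR^d$, and let $f_t=0$. Let $g_t(x)=\alpha/2-z_tx$, where the $z_t$ are signs with mean $\theta\alpha$ and $\alpha=1/(8\sqrt T)$. Then $\bar g(x)=\alpha(\frac12-\theta x)$, which vanishes at $\theta/2$. By \eqref{eq:posterior}, $\bbE[\theta x_t]\le\alpha(\alpha T+\sqrt T)\le1/4$. So the expected violation is at least $\alpha T/4=\sqrt T/32$.
\end{proof}

\subsection{A Reduction to Estimation}

Write $d=d'+r$. There are $\lfloor e^{d'/16}\rfloor$ unit vectors $v_o\in\bbR^{d'}$ with pairwise inner products at most $1/2$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. We call each index $o$ a \emph{room}. Decisions are pairs $(x,y)$ in the product of the unit balls of $\bbR^{d'}$ and $\bbR^r$.

Fix $p,\alpha\in(0,1]$ and a distribution on families $(z_o)_o$ of vectors in the unit ball of $\bbR^r$. Let $\nu_o$ be the mean of $z_o$. With probability $1-p$, the constraint is the constant $-p(1-\alpha)$. With probability $p$ it is \emph{active}: we draw a family $(z_o)_o$ and set
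\[
g(x,y)=\sum_o\bigl[1-16f_o(x)-\ip{z_o}y\bigr]_+-p(1-\alpha),\qquad f_o(x)=1-\ip{v_o}x .
\]
A term can be positive only if $\ip{v_o}x>7/8$. Since $\|v_o+v_{o'}\|\le\sqrt3<7/4$, at most one term is positive at any decision. Thus $g$ is convex and $17$-Lipschitz, and $|g|\le2$.

Split $[T]$ into $k\le P$ consecutive \emph{phases}, each of length at most $2T/k$. At the start of phase $j$ the adversary chooses a room $o_j$, and it uses the loss $f_{o_j}$ throughout the phase. Write $o(t)$ for the room of round $t$. To meet our assumptions, we shrink the decision set by a factor of $3$, divide the losses by $3$, and divide the constraints by $51$. Below, $\Regret$ and $\Violation$ refer to this scaled instance, and all other quantities to the unscaled one.

\begin{lemma}\label{lem:rooms}
Every algorithm satisfies
\[
51\,\bbE[\Violation(T)]+48p\,\bbE[\Regret_P(T)]\ge p\sum_{t=1}^T\Bigl(\alpha\,\bbP(\|\nu_{o(t)}\|\ge\alpha)-\bbE\ip{\nu_{o(t)}}{y_t}\Bigr).
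\]
\end{lemma}
\begin{proof}
Keeping only the term of room $o$, and dropping its positive part, gives
\[
\bar g(x,y)+16pf_o(x)\ge p(\alpha-\ip{\nu_o}y).
\]
If $\|\nu_o\|\ge\alpha$, then $(v_o,\nu_o/\|\nu_o\|)$ is feasible and has loss $0$. Otherwise we use $((1-\alpha/16)v_o,0)$, which is feasible and has loss $\alpha/16$. The resulting comparator changes at most $k-1$ times, so its path length after scaling is at most $P$. Subtract $16p$ times its loss from both sides, sum over $t$, and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\begin{proof}
Set $r=1$, $k=\lfloor P\rfloor$, and
\[
\alpha=\frac{200R}T,\qquad p=\frac{\min\{d,k\}}{1024\,\alpha^2T}.
\]
Then $\alpha\le1/16$ for small $c$, and $p\le1$ because $R^2\ge PT$. Draw independent uniform signs $\theta_o$. In an active constraint, let the $z_o$ be independent signs with means $\nu_o=\theta_o\alpha$. Let $A_o(t)$ be the sum of $z_o$ over the active constraints before round $t$.

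Since $d\ge C\log T$, the rooms contain $k$ disjoint batches of size at least $3(T+1)e^{d/64}$. In the first round $t_j$ of phase $j$, the adversary chooses the room of batch $j$ that minimizes $|A_o(t_j)|$. This choice depends only on the past constraints.

Let $s$ be the number of active constraints before $t_j$. By Markov's inequality, with probability at least $15/16$ we have $s\le16pT$, and then $\alpha^2s\le d/64$. Given $s$, the rooms are independent, and each satisfies $|A_o(t_j)|\le1$ with probability at least
\[
2^{-s}\binom s{\lfloor s/2\rfloor}(1-\alpha^2)^{\lfloor s/2\rfloor}\ge\frac{e^{-\alpha^2s}}{T+1}.
\]
Hence $\bbP(|A_{o_j}(t_j)|>1)\le1/16+e^{-3}\le1/8$.

Within the phase, at most $h=2T/k$ new constraints arrive. So $\bbE|A_{o_j}(t)-A_{o_j}(t_j)|\le hp\alpha+\sqrt{hp}$, where $hp\alpha^2\le1/512$. Both $o(t)$ and $y_t$ are functions of the past constraints and the learner's randomness. Therefore \eqref{eq:posterior} gives
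\[
\bbE\ip{\nu_{o(t)}}{y_t}\le\alpha\Bigl(\frac18+2\alpha+2hp\alpha^2+2\sqrt{hp\alpha^2}\Bigr)\le\frac\alpha2 .
\]
By Lemma~\ref{lem:rooms}, $51\,\bbE[\Violation(T)]\ge p\alpha T/2-48pR\ge p\alpha T/4$. This is a constant multiple of $\min\{d,k\}T/R$, and $k\ge P/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

The adversary must now infer the sample from the learner's decisions. It keeps a list of suspects, and it chooses rooms about which the suspects carry no information.

\begin{proof}
For a small absolute constant $c_1$, set
\[
Q=\lfloor c_1\min\{d,PT^2/R^2\}\rfloor,\qquad k=\min\{\lfloor P\rfloor,Q\}.
\]
If $k$ is below any given constant, then $P=O(1)$ or $d=O(1)$, and the claim follows from part (a). So we assume that $k$ is large. Put
\[
r=\lfloor d/2\rfloor,\qquad p=\frac Q{16T},\qquad\sigma=\frac{\sqrt{k/Q}}{2000},\qquad\alpha=\frac\sigma4,\qquad 2b=\sigma^{-2}-1 .
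\]

\emph{The distribution.} Index the rooms by pairs $o=(j,A)$ with $j\in[k]$ and $A\subseteq[Q]$. There are at most $4^Q$ such pairs, so enough rooms exist. Independently for each room, draw $\theta_o\in\bbR^r$ so that the numbers $(1+\sqrt r\,\theta_{o,l})/2$, $l\in[r]$, are i.i.d.\ $\mathrm{Beta}(b,b)$. Given $\theta_o$, draw independent vectors $Z_o(1),\dots,Z_o(Q)\in\{\pm r^{-1/2}\}^r$ with independent coordinates and mean $\theta_o$.

These data define $\calD$. An active constraint has a uniformly random \emph{type} $i\in[Q]$, and in room $o=(j,A)$ it uses $z_o=Z_o(i)\mathbf 1\{i\notin A\}$. Let $S$ be the set of types drawn in the $T$ rounds, so that $\bbE|S|\le Q/16$.

\emph{The adversary.} Every type has a score, which starts at zero, and $A_1=\emptyset$. In phase $j$ the adversary uses the room $o_j=(j,A_j)$. After the phase, it computes
\[
\bar y_j=\Bigl(1-\frac{|A_j|}Q\Bigr)\frac k{2T}\sum_{t\text{ in phase }j}y_t ,
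\]
which has norm at most $1$. It adds $\ip{\bar y_j}{Z_{o_j}(i)-\theta_{o_j}}$ to the score of each $i\notin A_j$. Then $A_{j+1}$ is the set of types whose score exceeds $4\sqrt{k/r}$. This adversary is reactive.

\emph{A good event.} Let $\mathcal E$ be the event that, in every room, $\|\theta_o\|^2\ge\sigma^2/2$ and the $Q\times r$ matrix with rows $Z_o(i)-\theta_o$ has operator norm at most $8$.

The variables $X_l=r\theta_{o,l}^2$ have mean $\sigma^2$ and second moment at most $3\sigma^4$. Independent nonnegative variables satisfy $\bbP(\sum_l(\bbE X_l-X_l)\ge s)\le\exp(-s^2/(2\sum_l\bbE X_l^2))$ \citep{maurer2003}. So the first condition fails in a given room with probability at most $e^{-r/24}$. Hoeffding's inequality on $\frac14$-nets of the two unit spheres shows that the second fails with probability at most $9^{Q+r}e^{-8r}\le e^{-3r}$. For small $c_1$, a union bound gives $\bbP(\mathcal E^c)\le e^{-Q}$.

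For $o=(j,A)$, write
\begin{equation}\label{eq:nu}
\nu_o=\Bigl(1-\frac{|A|}Q\Bigr)\theta_o+e_o,\qquad e_o=\frac1Q\sum_{i\notin A}(Z_o(i)-\theta_o).
\end{equation}
Then $\|e_o\|\le8/\sqrt Q$ on $\mathcal E$, and $\|e_o\|\le2$ always.

\emph{Few types are suspected.} Fix a type $i$. Condition on which constraints are active and on their types, and suppose that $i\notin S$. Condition also on the learner's randomness, on all the $\theta_o$, and on all $Z_o(i')$ with $i'\ne i$. The learner never sees the vectors of type $i$. So $o_j$ and $\bar y_j$ are determined by $Z_{o_1}(i),\dots,Z_{o_{j-1}}(i)$, while $Z_{o_j}(i)$ is fresh.

The score of $i$ is thus a martingale whose increments have variance at most $1/r$. By Kolmogorov's inequality, it exceeds $4\sqrt{k/r}$ at some time with probability at most $1/16$. Hence $\bbE|A_j|\le Q/8$, and $\bbP(|A_j|>Q/2)\le1/4$. Since $\sigma\sqrt Q=\sqrt k/2000$ is large, we have $\sigma/(2\sqrt2)-8/\sqrt Q\ge\alpha$. So \eqref{eq:nu} gives
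\begin{equation}\label{eq:signal}
\bbP(\|\nu_{o_j}\|\ge\alpha)\ge3/4-e^{-Q}\ge1/2 .
\end{equation}

\emph{Accuracy raises the scores.} Fix $o=(j,A)$. Let $\mathcal G$ be generated by the activity and types of the $T$ constraints, the learner's randomness, the data of all other rooms, and the $Z_o(i)$ with $i\in S\setminus A$. Until the end of phase $j$, the adversary consults only rooms of earlier phases. So $\mathbf 1\{o_j=o\}\bar y_j$ is $\mathcal G$-measurable.

Conjugacy of the Beta prior gives $\bbE[\theta_o\mid\mathcal G]=\sum_{i\in S\setminus A}Z_o(i)/(|S\setminus A|+2b)$. Equivalently,
\[
\bbE\Bigl[\sum_{i\in S\setminus A}(Z_o(i)-\theta_o)\Bigm|\mathcal G\Bigr]=2b\,\bbE[\theta_o\mid\mathcal G].
\]
Take the inner product with $\mathbf 1\{o_j=o\}\bar y_j$ and sum over all rooms. If $\Sigma$ is the total final score of the types in $S$, we obtain
\begin{equation}\label{eq:stein}
\bbE\Sigma=2b\sum_{j=1}^k\bbE\ip{\theta_{o_j}}{\bar y_j}.
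\end{equation}

\emph{The scores are bounded.} A score is frozen once it crosses $4\sqrt{k/r}$, so it exceeds this threshold by at most one increment. On $\mathcal E$, the squares of the increments of one phase sum to at most $64$. By the Cauchy--Schwarz inequality, the crossing increments, of which there are at most $Q$, sum to at most $8\sqrt{Qk}$. Off $\mathcal E$, each of them is at most $2$. Since $r\ge Q$,
\[
\bbE\Sigma\le4Q\sqrt{k/r}+8\sqrt{Qk}+2Qe^{-Q}\le13\sqrt{Qk}.
\]

\emph{Conclusion.} Combine this bound with \eqref{eq:nu}, \eqref{eq:stein} and $2b\ge\sigma^{-2}/2$. For large $k$,
\[
\sum_t\bbE\ip{\nu_{o(t)}}{y_t}\le\frac{2T}k\cdot26\sigma^2\sqrt{Qk}+\frac{9T}{\sqrt Q}
=T\sigma\Bigl(0.026+\frac{18000}{\sqrt k}\Bigr)\le\frac{T\alpha}4 .
\]
Lemma~\ref{lem:rooms} and \eqref{eq:signal} now give
\[
51\,\bbE[\Violation(T)]\ge\frac{p\alpha T}4-48pR=\frac{\sqrt{Qk}}{512000}-\frac{3QR}T .
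\]
We have $QR/T\le\min\{cQ,\sqrt{c_1QP}\}\le\max\{c,\sqrt{2c_1}\}\sqrt{Qk}$. For small $c$ and $c_1$, the violation is therefore $\Omega(\sqrt{Qk})$. Finally, since $R\le T$,
\[
\sqrt{Qk}=\Omega\bigl(\min\{Q,\sqrt{QP}\}\bigr)=\Omega\bigl(\min\{d,\sqrt{dP},PT/R\}\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

Optimal dynamic regret under stochastic constraints does not require Slater's condition. Its cost in violation depends on how much the adversary can learn about the sampled constraints. For oblivious losses, the rate $\tO(\sqrt T)$ of a fixed comparator is retained. In high dimension, the rate is polynomially larger for adaptive losses, even when the adversary sees only the learner's decisions.

Two questions remain. The first is the exact reactive rate for $P>\max\{d,\sqrt T\}$. There our lower bound is $\sqrt T+d$ and our upper bound is $\sqrt T+\min\{\sqrt{dP},d\sqrt{T/P}\}$, up to logarithmic factors. The second is how much memory is needed, since the algorithms of Theorems~\ref{thm:obl} and~\ref{thm:rea} store past constraints.

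\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:noise}
Let $\xi_1,\dots,\xi_N$ be random affine functions that form a martingale difference sequence, with $|\xi_i|\le B$ on $\calX$ and $\|\nabla\xi_i\|\le B$. With probability at least $1-4N^2e^{-\Lambda}$, for every $P\ge1$, every interval $I\subseteq[N]$, and every sequence $(u_i)_{i\in I}$ in $\calX$ with path length at most $P$,
\[
\Bigl|\sum_{i\in I}\xi_i(u_i)\Bigr|\le6B\sqrt{P|I|\Lambda}.
\]
\end{lemma}
\begin{proof}
A sum of $J$ martingale differences in a Hilbert space, each of norm at most $B$, has norm at least $s$ with probability at most $2e^{-s^2/(2JB^2)}$ \citep{pinelis1994}. Fix $x_0\in\calX$. By a union bound, with the stated probability, the sums of $\xi_i(x_0)$ and of $\nabla\xi_i$ over every interval of length $J$ have norm at most $B\sqrt{2J\Lambda}$.

Split $I$ greedily into at most $P+1\le2P$ intervals, each with internal path length at most $1$. On such an interval of length $J$, write $\xi_i(u_i)=\xi_i(x_0)+\ip{\nabla\xi_i}{u_i-x_0}$. Summation by parts bounds the absolute value of the sum by $3B\sqrt{2J\Lambda}$. Adding these bounds with the Cauchy--Schwarz inequality gives the claim.
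\end{proof}

For the next lemma, a test has \emph{sensitivity} $\kappa$ if, given the transcript so far, replacing one element of $S$ changes its log-odds of firing by at most $\kappa$. An isotropic Gaussian release has sensitivity $\kappa$ if its mean moves by at most $\kappa$ times the standard deviation of one coordinate. We \emph{charge} $\kappa^2$ for each release and for each test that fires.

\begin{lemma}\label{lem:charge}
Let $0<a\le1/2$. Suppose that a procedure with a bounded number of steps accesses $S$ only through tests of sensitivity at most $a/(40\Lambda)$ and through Gaussian releases. If the total charge is at most $a^2/(320\Lambda)$ on every transcript, then the transcript is $(a/4,e^{-\Lambda})$-private.
\end{lemma}
\begin{proof}
Let $\lambda=8\Lambda/a$, and fix samples $S,S'$ that differ in one element. Let $Z$ be the conditional likelihood ratio of one step under $S$ versus $S'$, and let $\chi$ be the charge of that step. We claim that, under $S$ and given the past,
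\[
\bbE[Z^\lambda e^{-5\lambda^2\chi}]\le1 .
\]
For a release, this follows from $\bbE Z^\lambda\le e^{\lambda(\lambda+1)\kappa^2/2}$.

For a test, let $F$ be the indicator of firing, let $p=\bbE F$, and let $b\in[-\kappa,\kappa]$ be the change in log-odds. Put $\psi(z)=1+p(e^z-1)$. Then $Z=\psi(b)e^{-bF}$, and $\psi(z)\le e^{p(z+z^2)}$ for $z\le1$. Let $\theta=5\lambda^2\kappa^2$. Since $\lambda\kappa\le1/5$, we have $\theta\le\lambda\kappa$, and
\[
\bbE[Z^\lambda e^{-\theta F}]=\psi(b)^\lambda\,\psi(-\lambda b-\theta)\le\exp\bigl(p(\lambda\kappa^2-\theta+4\lambda^2\kappa^2)\bigr)\le1 .
\]

By the claim, the likelihood ratio of the whole transcript has $\lambda$th moment at most $\exp(5\lambda^2a^2/(320\Lambda))=e^\Lambda$. By Markov's inequality, it exceeds $e^{a/4}$ with probability at most $e^{\Lambda-2\Lambda}$. This implies the stated privacy.
\end{proof}

The last lemma is a multiplicative generalization bound in the style of \citet{feldman2017}. Its proof is the monitor argument of \citet{bassily2016}.

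\begin{lemma}\label{lem:gen}
Let $0<a\le1/2$ and $S\sim\calD^m$ with $m\le n$. Let $h$ be a $[-1,1]$-valued function produced from $S$ by an $(a/4,e^{-\Lambda})$-private map. Then, with probability at least $1-e^{-\Lambda/4}$,
\[
S(h-a|h|)\le\calD h+\frac{10\Lambda}{am}.
\]
\end{lemma}
\begin{proof}
Take $J=\lceil e^{\Lambda/4}\rceil$ independent copies $(S^j,h^j)$, and let $s_j=S^j(h^j-a|h^j|)-\calD h^j$. Add an option $j=0$ with $h^0=0$ and $s_0=0$. Select an index $*$ with probability proportional to $e^{ams_j/16}$.

Given the functions, replacing one sample element changes the scores by at most $2/m$, and so changes each selection probability by a factor of at most $e^{a/4}$. By composition, $(*,h^*)$ is $(a/2,e^{-\Lambda})$-private. The entropy of the selection is at most $\log(J+1)$, so
\[
\bbE\max_{j\ge0}s_j\le\bbE s_*+\frac{16\log(J+1)}{am}.
\]

Let $\phi$ be the positive part or the negative part of $h^*$. Exchange one element of $S^j$ with an independent copy, and apply privacy to the value of $\mathbf 1\{*=j\}\phi$ at that element. Averaging over the elements and summing over $j$ gives
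\[
\bbE[S^*\phi]\le e^{a/2}\,\bbE[\calD\phi]+Je^{-\Lambda},\qquad
\bbE[\calD\phi]\le e^{a/2}\,\bbE[S^*\phi]+Je^{-\Lambda}.
\]
Now $h-a|h|=(1-a)[h]_+-(1+a)[-h]_+$, while $(1-a)e^{a/2}\le1$ and $e^{a/2}\le1+a$. Hence $\bbE s_*\le2Je^{-\Lambda}\le1/m$, and so $\bbE\max_js_j\le5\Lambda/(am)$.

If $s_1>10\Lambda/(am)$ had probability at least $1/J$, then $\bbE\max_js_j$ would be at least $(1-1/e)\cdot10\Lambda/(am)$, a contradiction.
\end{proof}

\end{document}
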